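\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newcommand\Z{\mathbb{Z}}
\newcommand\F{\mathbb{F}}
\newcommand\R{\mathbb{R}}
\newcommand\T{\mathbb{T}}
\newcommand\E{\mathbb{E}}
\renewcommand\P{\mathbb{P}}
\newcommand\CE{\mathcal{E}}
\newcommand\CP{\mathcal{P}}
\newcommand\CS{\mathcal{S}}
\newcommand\eps{\varepsilon}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\cok}{cok}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\Sur}{Sur}
\theoremstyle{plain}
\newtheorem{theorem}[subsection]{Theorem}
\newtheorem{proposition}[subsection]{Proposition}
\newtheorem{lemma}[subsection]{Lemma}
\newtheorem{fact}[subsection]{Fact}
\newtheorem{corollary}[subsection]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[subsection]{Definition}

\begin{document}

\title{The Sandpile Group of Random Biregular Graphs and Random Lifts}
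\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We find the limiting distribution of the Sylow $p$-subgroup of the sandpile group of a uniformly random $(a,b)$-biregular bipartite graph, for all fixed $3\le a\le b$ and every prime $p$. In some cases the limit is taken along residue classes of the part sizes. If $p\nmid a$ it is the symmetric Cohen-Lenstra distribution, up to a parity twist at $p=2$. If $p\mid a$ and $a<b$, the rank is linear and these distributions reappear after multiplying the group by $a$. If $p\mid a$ and $a=b$, a new distribution appears. More generally we study uniformly random graphs with a prescribed equitable partition and fixed degrees at least $3$. For odd $p$ the limit is symmetric Cohen-Lenstra if and only if at least one graph in the family has a number of spanning trees prime to $p$. For random lifts of a connected simple graph of minimum degree at least $3$, it suffices to test the base graph.
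\end{abstract}
\maketitle

\section{Introduction}

Let $G$ be a graph with vertex set $V$ and Laplacian $L$. Its sandpile group is
\[
\Gamma(G)=\Z_0^V/L\Z^V,
\]
where $\Z_0^V$ consists of the vectors with sum zero. For connected $G$ its order is the number $\tau(G)$ of spanning trees. We write $\Gamma_p=\Gamma\otimes\Z_p$, which is the Sylow $p$-subgroup when $\Gamma$ is finite.

Wood \cite{W0} proved that for dense Erd\H{o}s-R\'enyi graphs $\Gamma_p$ converges to the symmetric Cohen-Lenstra distribution
\[
\mu_p(P)=\frac{\#\{\text{symmetric, bilinear, perfect }P\times P\to\mathbb{C}^*\}}{|P|\,|\Aut P|}\prod_{i\ge0}(1-p^{-2i-1}).
\]
M\'esz\'aros \cite{Mes} proved the same for a union of $d\ge3$ random perfect matchings, except when $p=2$ and $d$ is even. There he found the case $\epsilon=1$ of the distributions
\[
\mu_2^\epsilon(P)=2^{\rank P}\mu_2(P)\,\mathbf 1\{\rank P\equiv\epsilon \bmod 2\}.
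\]

Bipartite graphs can behave very differently. Take parts of sizes $n$ and $\alpha n$ and include each edge with a fixed probability. Koplewitz \cite{K} showed that the expected $p$-rank is linear in $n$ when $\alpha<1/p$. For $1/p<\alpha\le1$, Bhargava, DePascale and Koenig \cite{BDK} found the distribution of the $p$-rank in the directed model, and conjectured limits for the whole Sylow subgroup. Singhal proved these in the directed case \cite{S1} and, for odd $p$, in the undirected case \cite{S2}. See \cite{FKSW} for the prime $2$.

Behind these results is the question of which constraints on a random graph destroy the distribution $\mu_p$, and what replaces it. The graphs of \cite{Mes} are sparse but have one kind of vertex, while the bipartite models have two kinds of vertex but dense independent edges. We treat sparse graphs with any finite number of kinds of vertex. For odd $p$ we decide exactly when $\mu_p$ is the limit. For biregular bipartite graphs we find the limit at every prime, including those where Koplewitz's obstruction is present. We know of no earlier limit law for the sandpile groups of random biregular graphs or of random lifts of a general graph.

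One of our limits needs a definition. Let $p\mid d$, let $n$ be an integer, and let $Y$ be an $N\times N$ matrix over $\Z_p$, with $N\ge0$. Put
\[
R(Y)=\begin{pmatrix}dn+2d^2t&d\phi_1^T&d\phi_2^T\\ d\phi_1&dS_1&Y\\ d\phi_2&Y^T&dS_2\end{pmatrix}.
\]
Here $t$, $(\phi_1,S_1)$ and $(\phi_2,S_2)$ are independent of each other and of $Y$, and $t$ is Haar distributed in $\Z_p$. The pair $(\phi_i,S_i)$ is Haar distributed among pairs of a vector in $\Z_p^N$ and a symmetric matrix whose diagonal is congruent to that vector modulo $2\Z_p$. The law of $R(Y)$ depends on $n$ only modulo $2d$.

\begin{theorem}\label{thm:bireg}
Fix $3\le a\le b$ and a prime $p$. Let $\Gamma$ be the sandpile group of a uniformly random simple bipartite graph with $n_1$ vertices of degree $a$ on one side and $n_2$ vertices of degree $b$ on the other, where $an_1=bn_2\to\infty$.
\begin{enumerate}
\item Suppose $a<b$ or $p\nmid a$. With probability tending to $1$,
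\[
\Gamma_p/a\Gamma_p\simeq(\Z_p/a\Z_p)^{n_1-n_2+1}.
\]
The group $a\Gamma_p$ converges in distribution to $\mu_p$, unless $p=2$ and $b(a-1)$ is even. In that case it converges to $\mu_2^\epsilon$ along $n_2\equiv\epsilon+1\pmod 2$.
\item Suppose $a=b=d$ and $p\mid d$, and let $n=n_1=n_2$ run through a residue class modulo $2d$. Then $\Gamma_p$ converges in distribution to $\cok R(pY)$, where $Y$ is a Haar $r\times r$ matrix whose size is random with
\[
\P(r=s)=\frac1{p^{s^2}}\frac{\prod_{i>s}(1-p^{-i})}{\prod_{i=1}^s(1-p^{-i})},\qquad s\ge0.
\]
\end{enumerate}
\end{theorem}

The two groups in (1) determine $\Gamma_p$. In (2), if $p$ is odd and $p^2\nmid d$, the limit is simply $\cok(pS)$, where $S$ is a Haar symmetric matrix of size $2r+1$ conditioned on $S_{11}\equiv n\pmod p$.

We now describe the general model. A \emph{degree matrix} is an irreducible $k\times k$ matrix $D=(d_{ij})$ of nonnegative integers such that $m_id_{ij}=m_jd_{ji}$ for some positive integers $m_i$, which we normalize to have greatest common divisor $1$. We always assume that $d_i=\sum_jd_{ij}\ge3$ for all $i$. A \emph{$D$-graph} is a simple graph with vertex classes $V_1,\dots,V_k$ in which each vertex of $V_i$ has exactly $d_{ij}$ neighbors in $V_j$. The class sizes are then $n_i=nm_i$ for an integer $n\ge1$. Let $G_n$ be a uniformly random $D$-graph with these class sizes, where $n\to\infty$ with every $n_id_{ii}$ even. Regular and biregular graphs are examples. If $D$ is the adjacency matrix of a connected simple graph $G_0$, then $G_n$ is a random $n$-lift of $G_0$.

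Let $J(D)$ be the quotient of $\Z^k_0$ by the rows of $\diag(d_i)-D$. It is finite, and summing over classes gives a surjection $\Gamma(G)\to J(D)$ for every $D$-graph $G$. This is one obstruction to $\mu_p$. The other resembles the obstruction in Tutte's matching theorem.

\begin{definition}\label{def:stable}
For a $D$-graph $G$ and a union of classes $X$, let $t_p(X)$ be the number of components $T$ of $G-X$ that are trees and for which the principal minor of $L$ on $T$ is divisible by $p$. We call $D$ \emph{$p$-stable} if $t_p(X)<|X|$ for every nonempty union of classes $X$.
\end{definition}

This is a finite condition on $D$ alone (Fact~\ref{fact:stable}). Koplewitz's threshold has the same form: deleting the $\alpha n$ vertices of the small part leaves about $n/p$ isolated vertices whose degree was divisible by $p$.

\begin{theorem}\label{thm:main}
Let $D$ be a degree matrix with all $d_i\ge3$, and let $p$ be a prime.
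\begin{enumerate}
\item If $D$ is not $p$-stable, or $p$ divides $|J(D)|$, then $\Gamma(G)_p\ne0$ for every $D$-graph $G$.
\item Suppose $D$ is $p$-stable, and either $p\nmid|J(D)|$ or $n$ runs through values with $p\nmid n_1\cdots n_k$. Then $\Gamma(G_n)_p\simeq J(D)_p\oplus K_p$, where $K_p$ converges in distribution to $\mu_p$ unless $p=2$ and $\sum_im_id_i$ is even. In that case the parity $\epsilon$ of $\rank K_2$ is determined by $D$ and the parity of $n$, and $K_2$ converges to $\mu_2^\epsilon$ along $n$ of fixed parity.
\end{enumerate}
For finitely many odd primes satisfying the hypotheses of (2), the groups $K_p$ are asymptotically independent.
\end{theorem}

So a single example is enough to certify universality.

\begin{corollary}\label{cor:lifts}
Let $D$ be as above and let $p$ be odd. Then $\Gamma(G_n)_p$ converges to $\mu_p$ if and only if $p\nmid\tau(G)$ for some $D$-graph $G$.

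For random $n$-lifts of a connected simple graph $G_0$ of minimum degree at least $3$, this holds if and only if $p\nmid\tau(G_0)$. If $\tau(G_0)$ is odd, then $\Gamma(G_n)_2$ converges to $\mu_2^0$ along odd $n$ and to $\mu_2^1$ along even $n$.
\end{corollary}

Beyond the biregular case we do not find a limit at unstable primes, or when $p$ divides both $|J(D)|$ and a class size. We also give no rate of convergence.

We use Wood's moment method, and count null vectors by their local statistics as M\'esz\'aros \cite{Mes} and Huang \cite{H} do for regular graphs. Like Singhal \cite{S1,S2}, we discard a rare event before taking moments. The exponent $\Phi$ below is a version of Bowen's $f$-invariant \cite{Bow}; see also \cite{BS}. The main new step is to find all its maximizers for general stable $D$. We do this by writing entropy as an average of logarithms of orders of subgroups, using the Harder-Narasimhan argument for submodular functions (see \cite{Ran}). The resulting systems of subgroups are sheaves on graphs in the sense of Friedman \cite{F}. The quantity $t_p(X)-|X|$ is a mod $p$ analogue of the index of Aomoto \cite{A} and Banks, Garza-Vargas and Mukherjee \cite{BGM}, which measures point spectrum on universal covering trees.

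\subsection{Notation}

We need a more general matrix than $L$. Fix $h\in\Z^k$. Let $M$ be the diagonal matrix with entry $h_i$ on $V_i$, minus the adjacency matrix, and let $\bar M=\diag(h_i)-D$. We call $(D,h)$ $p$-stable if Definition~\ref{def:stable} holds with $M$ in place of $L$. Let $C$ and $\bar C$ be the quotients of $\Z^V$ and $\Z^k$ by the rows of $M$ and $\bar M$. The kernel $K$ of $C\to\bar C$ is generated by the differences of vertices in the same class.

Throughout, $A$ is a finite abelian group. A \emph{null vector} is an $x\in A^V$ with $Mx=0$, or equivalently an element of $\Hom(C,A)$. We put $\widehat A=\Hom(A,\R/\Z)$ and $e(u)=\exp(2\pi\sqrt{-1}\,u)$, and $H$ denotes Shannon entropy. We write $i\sim j$ if $d_{ij}>0$, allowing $i=j$, and call $D$ bipartite if this relation is. Implied constants and small constants $\delta>0$ may depend on $D$, $h$ and $A$.

In Sections~\ref{sec:entropy} to~\ref{sec:count} we work in one of two cases.
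\begin{enumerate}
\item[(S)] $(D,h)$ is $p$-stable for every prime $p$ dividing $|A|$.
\item[(R)] $D=\left(\begin{smallmatrix}0&d\\ d&0\end{smallmatrix}\right)$ and $h=(d,d)$.
\end{enumerate}

\subsection{Structure of Paper}

In Section~\ref{sec:entropy} we find the maximizers of $\Phi$. In Section~\ref{sec:equi} we deduce that null vectors are equidistributed on cosets, and in Section~\ref{sec:count} we count them. Sections~\ref{sec:main} and~\ref{sec:bireg} turn these counts into Theorems~\ref{thm:main} and~\ref{thm:bireg}.

\section{Entropy and subgroups}\label{sec:entropy}

In this section we solve the optimization problem that governs the expected number of null vectors.

A \emph{star} of type $i$ is a tuple $(x_0,x_1,\dots,x_{d_i})\in A^{1+d_i}$ with $h_ix_0=x_1+\dots+x_{d_i}$. These form a group $\CS_i$ of order $|A|^{d_i}$. We call $x_0$ the center and the other coordinates leaves. Give each leaf position a \emph{kind}, so that $d_{ij}$ of them have kind $j$. The \emph{label} of leaf $l$ is $(x_0,x_l)$, and its mirror image is $(x_l,x_0)$.

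Given probability measures $\nu_i$ on $\CS_i$, let $\nu_{ij}$ be the law of the label of a uniformly chosen leaf of kind $j$. We call $\nu=(\nu_i)$ a \emph{profile} if $\nu_{ji}$ is the mirror image of $\nu_{ij}$ whenever $i\sim j$, and put
\[
\Phi(\nu)=\sum_im_iH(\nu_i)-\frac12\sum_{i,j}m_id_{ij}H(\nu_{ij}).
\]

\begin{definition}
A \emph{pattern} $\CP$ is a family of cosets $c_i+A_i$ in $A$ such that, for each $i$, all $j\sim i$ have the same subgroup $A_j$, denoted $A_i^*$, and
\[
h_iA_i\subseteq A_i^*,\qquad f_i:=(\bar Mc)_i\in A_i^*.
\]
In case (S) we also require all the $A_i$ to be equal. The profile $\nu^\CP$ is uniform on the stars of type $i$ with center in $c_i+A_i$ and leaves of kind $j$ in $c_j+A_j$.
\end{definition}

In both cases every pattern satisfies
\begin{equation}\label{eq:balance}
\prod_i|A_i|^{m_i}=\prod_i|A_i^*|^{m_i}.
\end{equation}

\begin{proposition}\label{prop:entropy}
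In cases (S) and (R), every profile has $\Phi(\nu)\le0$. If equality holds then $\nu=\nu^\CP$ for a pattern $\CP$.
\end{proposition}

We first record two properties of stability.

\begin{fact}\label{fact:stable}
The ratio $t_p(X)/|X|$ does not depend on the $D$-graph. If $D$ is bipartite and $(D,h)$ is $p$-stable, then some $h_i$ is prime to $p$.
\end{fact}
\begin{proof}
A component of $G-X$ meets exactly the classes in one irreducible block $I$ of the remaining part of $D$, in proportion to the $m_i$. So its number of vertices minus its number of edges is a positive multiple of $\kappa_I=\sum_{i\in I}m_i(1-\frac12\sum_{j\in I}d_{ij})$. If $\kappa_I\le0$, none of these components is a tree. Otherwise all are trees, there are $n\kappa_I$ of them, and each is the tree grown from a root according to the block. This proves the first claim. For the second, if $p$ divides every $h_i$, then a smallest side $X$ of the bipartition has $t_p(X)\ge|X|$.
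\end{proof}

The next lemma converts random variables into subgroups, compatibly with homomorphisms.

\begin{lemma}\label{lem:HN}
To the law of each random element $\xi$ of a finite abelian group one can attach subgroups $U_t(\xi)$, $0<t<1$, such that
\[
H(\xi)=\int_0^1\log|U_t(\xi)|\,dt\qquad\text{and}\qquad\pi U_t(\xi)\subseteq U_t(\pi\xi)\quad\text{for every homomorphism }\pi.
\]
\end{lemma}
\begin{proof}
For a subgroup $U$ put $\varphi_t(\xi,U)=H(\xi\bmod U)+t\log|U|$. For subgroups $U$ and $U'$ of the source and target of $\pi$,
\[
\varphi_t(\xi,U)+\varphi_t(\pi\xi,U')\ge\varphi_t(\xi,U\cap\pi^{-1}U')+\varphi_t(\pi\xi,U'+\pi U).
\]
Indeed, the logarithmic terms on the two sides agree. The variables $\xi\bmod U$ and $\pi\xi\bmod U'$ together determine $\xi\bmod(U\cap\pi^{-1}U')$, and each determines $\pi\xi\bmod(U'+\pi U)$, so the inequality is submodularity of entropy.

Thus if $U$ and $U'$ minimize their respective functions, so does $U'+\pi U$. Taking $\pi$ to be the identity shows that $\varphi_t(\xi,\cdot)$ has a largest minimizer $U_t(\xi)$. General $\pi$ then gives the inclusion. Finally, $\min_U\varphi_t(\xi,U)$ is piecewise linear in $t$ with slope $\log|U_t(\xi)|$. It equals $0$ at $t=0$. It equals $H(\xi)$ at $t=1$, since $H(\xi)\le H(\xi\bmod U)+\log|U|$.
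\end{proof}

A \emph{subsystem} $W$ consists of subgroups $W_i\le\CS_i$ and, for $i\sim j$, subgroups $W_{ij}\le A^2$. We require that $W_{ji}$ is the mirror image of $W_{ij}$, and that every leaf of kind $j$ of a star in $W_i$ has its label in $W_{ij}$. It is \emph{full} if all $W_i=\CS_i$ and all $W_{ij}=A^2$. Put
\[
\chi(W)=\sum_im_i\log|W_i|-\frac12\sum_{i,j}m_id_{ij}\log|W_{ij}|.
\]

\begin{lemma}\label{lem:subsystem}
If $A=\F_p$ and $(D,h)$ is $p$-stable, then $\chi(W)\le0$, with equality only if $W$ is zero or full.
\end{lemma}
\begin{proof}
Fix a $D$-graph $G$, and identify the edges at each vertex with leaves of the appropriate kinds. Each vertex $v$ then carries a space $W_v$, and each edge a space $W_{vw}\le\F_p^2$ whose first coordinate belongs to $v$. Define the following.
\begin{itemize}
\item $V'$ is the set of $v$ such that some star in $W_v$ has nonzero center.
\item $q_v$ is the number of neighbors $w$ with $(0,1)\in W_{vw}$, and $F=\{v:q_v>0\}$.
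\item An edge is \emph{rigid} if its space is a line other than the two axes. The set of rigid edges is $E_0$.
\end{itemize}
Put $I=V'\setminus F$ and $X=F\setminus V'$. Both are unions of classes.

A star in $W_v$ with center $0$ is supported on $q_v$ specified leaves, and these sum to zero. Hence $\dim W_v\le\mathbf 1_{V'}(v)+q_v-\mathbf 1_F(v)$. The number of axes contained in $W_{vw}$ equals $\dim W_{vw}$, except that it is one less for rigid edges. Summing over vertices and edges,
\begin{equation}\label{eq:chi}
\frac{n\chi(W)}{\log p}=\sum_v\dim W_v-\sum_{vw}\dim W_{vw}\le|I|-|E_0|-|X|.
\end{equation}

If $v\in V'$ and $vw$ is not rigid, then $(1,0)\in W_{vw}$, so $w\in F$. If moreover $v\in I$, then $W_{vw}$ is exactly the first axis, so $w\in X$.

A component $T$ of the graph $(V,E_0)$ contributes $1$ to $|I|-|E_0|$ if it is a tree contained in $I$, and at most $0$ otherwise. In the first case all non-rigid edges at $T$ lead to $X$, so $T$ is a tree component of $G-X$. Propagating a nonzero value along the rigid lines gives a nowhere zero $u\in\F_p^T$ with $(u_v,u_w)\in W_{vw}$ on the edges of $T$. For $v\in T$, there is a star in $W_v$ with center $u_v$. Its leaves are $u_w$ on rigid edges and $0$ on the others. Thus $u$ is killed by the principal submatrix of $M$ on $T$. So \eqref{eq:chi} is at most $t_p(X)-|X|$, which is negative if $X\ne\emptyset$.

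If $X=\emptyset$, every edge at $I$ is rigid, so $2|E_0|\ge3|I|$. Then $\chi(W)\le0$, and equality forces $I$ and $E_0$ to be empty. In that case $V'=F$ is closed under taking neighbors, so it is empty or all of $V$. If it is empty, $W$ is zero. Otherwise each $W_{vw}$ contains both axes, and $\chi(W)=0$ forces $W_i=\CS_i$ for all $i$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:entropy}]
Averaging $\nu_i$ over permutations of leaves of the same kind preserves the $\nu_{ij}$, and strictly increases $H(\nu_i)$ unless $\nu_i$ is already invariant. So assume invariance. Then every leaf of kind $j$ has label distributed as $\nu_{ij}$, and value distributed as the center of type $j$. Let $s_i$ be the entropy of the center of type $i$. Any one leaf $l_0$ is determined by the other coordinates, so
\begin{equation}\label{eq:star}
H(\nu_i)=H\big(x_0,(x_l)_{l\ne l_0}\big)\le s_i+\sum_{l\ne l_0}\big(H(x_0,x_l)-s_i\big),
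\end{equation}
where $l$ runs over leaves. We first show that $\Phi\le0$, and that equality implies
\begin{equation}\label{eq:indep}
\text{for each $i$, the center and any $d_i-1$ leaves are independent under $\nu_i$.}
\end{equation}

In case (R), \eqref{eq:star} gives $\Phi\le(d-2)(H(\nu_{12})-s_1-s_2)\le0$. Equality in both steps gives \eqref{eq:indep}.

In case (S), Lemma~\ref{lem:HN} shows that the groups $U_t(\nu_i)$ and $U_t(\nu_{ij})$ form a subsystem $W^t$, and that
\[
\Phi(\nu)=\int_0^1\chi(W^t)\,dt.
\]
Take a composition series of $A$. For each step $A'<A''$, take the elements of $W^t$ with all coordinates in $A''$ and reduce them modulo $A'$. This gives a subsystem over a prime field, and $\chi(W^t)$ is the sum of $\chi$ over these pieces. By Lemma~\ref{lem:subsystem}, $\Phi\le0$.

Suppose $\Phi=0$. Then for almost every $t$ each piece is zero or full. Let $b_t$ be the product of $|A''/A'|$ over the full pieces. Then $|W^t_i|=b_t^{d_i}$, $|W^t_{ij}|=b_t^2$, and the first projection of $W^t_{ij}$ has order at least $b_t$. With $s=\int_0^1\log b_t\,dt$, Lemma~\ref{lem:HN} gives
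\[
H(\nu_i)=d_is,\qquad H(\nu_{ij})=2s,\qquad s_i\ge s.
\]
Now \eqref{eq:star} reads $(d_i-2)s_i\le(d_i-2)s$. So every center and every leaf has entropy $s$, and $H(\nu_i)=d_is$ gives \eqref{eq:indep}.

It remains to deduce from \eqref{eq:indep} that $\nu$ comes from a pattern. Let $x_1,x_2,x_3$ be any three leaves. Then $x_3$ is the sum of $-(x_1+x_2)$ and an independent variable, so $H(x_3)\ge H(x_1+x_2)\ge H(x_1)$. Permuting the leaves shows that these are equalities. Thus $x_1+x_2$ is independent of $x_2$, which means that the law of $x_1$ is invariant under differences of values of $x_2$. The same holds with the roles reversed. Hence all leaves of a star of type $i$ are uniform on cosets of one subgroup $A_i^*$. So each center is uniform on a coset $c_j+A_j$, with $A_j=A_i^*$ for $i\sim j$. The star equation gives $h_iA_i\subseteq A_i^*$ and $f_i\in A_i^*$, and \eqref{eq:indep} shows that $\nu_i$ is the required uniform measure.

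In case (S) we must also show that the $A_i$ coincide. They agree at the two ends of any walk of even length, which suffices if $D$ is not bipartite. Otherwise there are two subgroups, both of order $\exp(s)$. For each $p$ dividing $|A|$, Fact~\ref{fact:stable} gives an $i$ with $p\nmid h_i$, and $h_iA_i\subseteq A_i^*$ shows that their $p$-parts agree.
\end{proof}

\section{Equidistribution of null vectors}\label{sec:equi}

In this section we show that, with high probability, each null vector takes all its values in a pattern and has nearly the profile of that pattern.

We use the configuration model \cite{Bol,Wor}. Each vertex of $V_i$ gets $d_{ij}$ half-edges of kind $j$. The half-edges of kind $j$ in $V_i$ are matched uniformly to those of kind $i$ in $V_j$, independently for different $\{i,j\}$. A loop counts twice in the adjacency matrix. The graph is simple with probability tending to a positive constant, and conditioned on this it is distributed as $G_n$.

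A null vector is the same thing as an assignment of a star to each vertex that is \emph{consistent}, meaning that matched half-edges have mirror labels. The empirical distributions of its stars form its profile. We measure distances between profiles in a fixed norm. The \emph{hull} of $x\in A^V$ is the family of smallest cosets containing the sets $x(V_i)$.

\begin{lemma}\label{lem:far}
For every $\eps>0$, the expected number of null vectors whose profile is not within $\eps$ of any $\nu^\CP$ is exponentially small in $n$.
\end{lemma}
\begin{proof}
At most $\exp(\sum_in_iH(\nu_i))$ assignments have profile $\nu$. By Stirling's formula each is consistent with probability at most $n^{O(1)}\exp(-\frac12\sum_{i,j}n_id_{ij}H(\nu_{ij}))$. So $\nu$ contributes at most $n^{O(1)}\exp(n\Phi(\nu))$, and there are $n^{O(1)}$ empirical profiles. By Proposition~\ref{prop:entropy} and compactness, $\Phi$ is bounded above by a negative constant on the profiles in question.
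\end{proof}

Let $\Delta=\max_id_i$ and $\eta=1/(2\Delta+2)$. Let $\CE(\kappa)$ be the event that no set of $s$ vertices, $1\le s\le\kappa n$, spans at least $(1+\eta)s$ edges.

\begin{lemma}\label{lem:sparse}
For all sufficiently small $\kappa>0$ we have $\P(\CE(\kappa))\to1$. The same holds, uniformly, after conditioning on the consistency of an assignment with values in a pattern $\CP$ and profile sufficiently close to $\nu^\CP$.
\end{lemma}
\begin{proof}
After conditioning, the matching is a product of independent uniform matchings between or within sets of half-edges with a given label. Each such set has linear size. So in either model, any $u\le2\kappa n$ given pairs are all matched with probability at most $O(1/n)^u$. With $u=\lceil(1+\eta)s\rceil$, the failure probability is at most
\[
\sum_{1\le s\le\kappa n}\binom{|V|}s\binom{\Delta^2s^2}uO(1/n)^u\le\sum_{1\le s\le\kappa n}\big(O(1)(s/n)^\eta\big)^s=o(1).\qedhere
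\]
\end{proof}

\begin{lemma}\label{lem:hull}
Let $\eps$ be small in terms of $\kappa$. In a simple graph satisfying $\CE(\kappa)$, a null vector with profile within $\eps$ of $\nu^\CP$ has hull $\CP$.
\end{lemma}
\begin{proof}
Let $U$ be the set of vertices whose value is outside the prescribed coset, so $|U|=O(\eps n)$. Let $\partial U$ be the set of other vertices with a neighbor in $U$. Reducing the equation at $v\in V_i\cap\partial U$ modulo $A_i^*$ shows that $v$ has at least two neighbors in $U$. The number of edges meeting $U$ is therefore at least
\[
\tfrac12\big(3|U|+2|\partial U|\big)\ge(1+\eta)|U\cup\partial U|.
\]
By $\CE(\kappa)$, $U$ is empty. Every element of $c_i+A_i$ occurs on $V_i$ because the profile is close to $\nu^\CP$.
\end{proof}

\section{Counting null vectors}\label{sec:count}

In this section we find the expected number $Z(\CP)$ of null vectors of $G_n$ whose hull is a given family of cosets $\CP$.

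\begin{proposition}\label{prop:count}
There are events $\CE_n$ of probability $1-o(1)$, not depending on $A$, such that the following holds in cases (S) and (R). If $\CP$ is not a pattern then $\E[Z(\CP)\mid\CE_n]\to0$. If $\CP$ is a pattern then
\begin{equation}\label{eq:count}
\E[Z(\CP)\mid\CE_n]=\sum_{(\beta,\theta)}e\Big(\sum_in_i\theta_i(f_i)\Big)+o(1).
\end{equation}
The sum is over families of characters $\theta_i$ of $A_i^*$ and bilinear maps $\beta_i:A_i\times A_i^*\to\R/\Z$ such that, identically,
\begin{gather}
\beta_i(\alpha,\alpha')+\beta_j(\alpha',\alpha)=0\qquad(i\sim j),\label{eq:skew}\\
Q_i(\alpha):=\beta_i(\alpha,h_i\alpha+f_i)+\theta_i(h_i\alpha)-\sum_{j\sim i}d_{ij}\theta_j(\alpha)=0.\label{eq:Q}
\end{gather}
\end{proposition}

We will compare null vectors with unconstrained random vectors. The following lemma lets us do so without computing any Gaussian determinant.

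\begin{lemma}\label{lem:llt}
Let $\xi,\tilde\xi$ be finitely supported random integer vectors with the same mean and covariance, and with $\xi_0\in\operatorname{supp}\xi\subseteq\operatorname{supp}\tilde\xi$. Let $\Lambda\subseteq\tilde\Lambda$ be the lattices generated by differences within their supports. Let $P,\tilde P$ be the laws of sums of $n$ independent copies. Uniformly over $w\in n\xi_0+\tilde\Lambda$ for which $y=\|w/n-\E\xi\|$ is below a small constant,
\[
P(w)=\tilde P(w)\exp\big(O(y+ny^3)+o(1)\big)\sum_{\psi\in\widehat{\tilde\Lambda/\Lambda}}e\big(\psi(w-n\xi_0)\big).
\]
\end{lemma}
\begin{proof}
Since the covariances agree, the lattices span the same real space, of dimension $l$ say. Tilt $\xi$ exponentially to have mean $w/n$, and apply the lattice local central limit theorem, which is uniform over a compact family of tilts. For $w\in n\xi_0+\Lambda$ this gives the classical estimate (compare \cite{Ri})
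\[
P(w)=(1+o(1))\frac{\operatorname{covol}\Lambda}{(2\pi n)^{l/2}\sqrt{\det\Sigma(w/n)}}\exp(-nI(w/n)).
\]
Here $I$ is the Cram\'er rate function and $\Sigma$ is the tilted covariance. Both are analytic near the mean. The same estimate holds for $\tilde P$. As the first two moments agree, $I-\tilde I=O(y^3)$ and $\Sigma-\tilde\Sigma=O(y)$. Finally, the character sum equals $[\tilde\Lambda:\Lambda]$ on $n\xi_0+\Lambda$ and $0$ elsewhere.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:count}]
Fix a pattern $\CP$. Subtracting $c$, null vectors with values in $\CP$ correspond to solutions of $Mx+f=0$ with $x_v\in A_i$ for $v\in V_i$. Here $f$ takes the value $f_i$ on $V_i$. The first three steps take place in the configuration model.

\emph{Step 1: comparison.} For $\sigma=(x_0,\dots,x_{d_i})\in A_i\times(A_i^*)^{d_i}$, put
\[
\rho(\sigma)=h_ix_0+f_i-x_1-\dots-x_{d_i}\in A_i^*.
\]
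Let $\xi(\sigma)$ be the vector counting the leaves of each kind and label. Let $\tilde P_i$ be the law of a sum of $n_i$ independent copies of $\xi(\sigma)$ with $\sigma$ uniform. Define $P_i$ in the same way with $\sigma$ uniform on $\{\rho=0\}$. Since $d_i\ge3$, the center and any two leaves are uniform and independent in both models. So the two versions of $\xi$ have the same mean and covariance, and Lemma~\ref{lem:llt} applies.

Now let $x$ have independent uniform coordinates $x_v\in A_i$, independent of the graph. Let $\tilde P$ be the law of its label counts $w=(w_i)$. The probability that an assignment is consistent depends only on its counts; call it $q(w)$. Then
\[
\tilde P(w)\prod_i|A_i|^{n_i}=q(w)\prod_i\big(|A_i||A_i^*|^{d_i}\big)^{n_i}\tilde P_i(w_i).
\]
By this and \eqref{eq:balance}, the expected number of solutions with counts $w$ is
\begin{equation}\label{eq:ratio}
q(w)\prod_i\big(|A_i||A_i^*|^{d_i-1}\big)^{n_i}P_i(w_i)=\tilde P(w)\prod_i\frac{P_i(w_i)}{\tilde P_i(w_i)}.
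\end{equation}

\emph{Step 2: the characters.} Identify a character $\psi$ of $\tilde\Lambda/\Lambda$ with the function $\sigma\mapsto\psi(\xi(\sigma)-\xi_0)$. As $\R/\Z$ is divisible, these are exactly the functions $\sum_{l\ge1}g_l(x_0,x_l)$ that vanish on $\{\rho=0\}$, where $g_l$ depends only on the kind of $l$. We claim they are exactly the functions
\[
\sigma\mapsto\gamma_i(x_0)(\rho(\sigma)),\qquad\gamma_i:A_i\to\widehat{A_i^*}\text{ an arbitrary map}.
\]
Each of these has the required form. Conversely, fix $x_0$ and omit it from the notation. Moving $u$ from leaf $l$ to leaf $l'$ preserves $\rho$, and a third leaf can always be chosen to make $\rho=0$. Hence
\[
g_l(\alpha+u)-g_l(\alpha)=g_{l'}(\alpha'+u)-g_{l'}(\alpha')
\]
for all $\alpha,\alpha',u$ and $l\ne l'$. The common value is an additive function of $u$ alone. Calling it $-\gamma_i(x_0)(u)$ proves the claim.

Let $y=\max_i\|w_i/n_i-\E\xi\|$, with $\xi$ of type $i$ in the $i$th term. Changing one value of $x$, or switching two edges, changes $w$ by $O(1)$. Also $\E w_i=n_i\E\xi+O(1)$, the error coming from loops. So Azuma's inequality (see \cite{Wor}) gives $\P(y>u)=O(\exp(-\delta nu^2))$. For a small constant $\eps_0$ it follows that
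\[
\mathbf 1_{y\le\eps_0}\exp\big(O(y+ny^3)+o(1)\big)\to1\quad\text{in }L^1.
\]
Let $Z'$ count the solutions with $y\le\eps_0$. By \eqref{eq:ratio} and Lemma~\ref{lem:llt},
\[
\E Z'=\sum_{\gamma=(\gamma_i)}\E\,e(\Theta_\gamma)+o(1),\qquad\Theta_\gamma=\sum_i\sum_{v\in V_i}\gamma_i(x_v)\big((Mx)_v+f_i\big).
\]

\emph{Step 3: the surviving terms.} Put $\theta_i=\gamma_i(0)$ and $\beta_i(\alpha,\alpha')=\gamma_i(\alpha)(\alpha')-\theta_i(\alpha')$. An edge from $V_i$ to $V_j$ with label $(\alpha,\alpha')$ contributes $-\gamma_i(\alpha)(\alpha')-\gamma_j(\alpha')(\alpha)$ to $\Theta_\gamma$. Switching two such edges with labels $(\alpha,\alpha'),(0,0)$ to edges with labels $(\alpha,0),(0,\alpha')$ changes $\Theta_\gamma$ by the left side of \eqref{eq:skew}.

Suppose this is nonzero for some $i,j,\alpha,\alpha'$. Group the edges between $V_i$ and $V_j$ into random pairs, leaving at most one over, and orient them randomly if $i=j$. Switching each pair independently with probability $1/2$ preserves the law of the graph. With high probability linearly many pairs have the labels above. When we average over the switches, each of these contributes a fixed factor of modulus less than $1$. So $\E\,e(\Theta_\gamma)\to0$.

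If instead \eqref{eq:skew} holds, then each $\beta_i$ is bilinear and
\[
\Theta_\gamma=\sum_in_i\theta_i(f_i)+\sum_i\sum_{v\in V_i}Q_i(x_v).
\]
The $x_v$ are independent and $Q_i(0)=0$, so $\E\,e(\Theta_\gamma)\to0$ unless \eqref{eq:Q} holds. Thus $\E Z'$ equals the right side of \eqref{eq:count}.

\emph{Step 4: conditioning.} Let $Z_\eps$ count the null vectors with values in $\CP$ and profile within $\eps$ of $\nu^\CP$. Distinct patterns have distinct label distributions. So if $\eps_0$ is small, Lemma~\ref{lem:far} gives $\E Z_\eps=\E Z'+o(1)$ for all small $\eps$.

Condition on the consistency of an assignment counted by $Z_\eps$. We again have independent uniform matchings of linear size on a bounded number of half-edges per vertex. The usual factorial moment computation \cite{Bol} shows that the number of loops and double edges is asymptotically Poisson. Its mean is a Lipschitz function of the profile.

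At $\nu^\CP$ this mean is the same as without conditioning. Indeed, put $q=|A_i||A_j|$. A pair of half-edges with mirror labels is asymptotically $q$ times as likely to be matched as before. Since a center and two leaves are independent and uniform, the labels permit a fraction $q^{-1}$ of the possible loops and $q^{-2}$ of the possible double edges. Together with Lemma~\ref{lem:sparse}, this gives
\[
\E\big[Z_\eps\mathbf 1_{\text{simple}}\mathbf 1_{\CE(\kappa)}\big]=\big(\P(\text{simple})+O(\eps)+o(1)\big)\E Z_\eps.
\]

By Lemma~\ref{lem:hull}, on simple graphs in $\CE(\kappa)$ the difference between $Z(\CP)$ and $Z_\eps$ is at most the number of vectors in Lemma~\ref{lem:far}. That number also bounds $Z(\CP)$ when $\CP$ is not a pattern. Letting $\eps\to0$ proves both claims with $\CE(\kappa)$ in place of $\CE_n$, for each fixed $\kappa$ that is small in terms of $A$. There are countably many groups $A$, so a diagonal argument gives a sequence $\kappa_n$ such that $\CE_n=\CE(\kappa_n)$ works for all of them.
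\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

In this section we pass from null vectors to moments, and from moments to distributions. For a $p$-group $A$, the expected number of surjections onto $A$ is $|\wedge^2A|$ under $\mu_p$ \cite[Theorem 11]{CKLPW}. Both $\mu_2^\epsilon$ are probability measures, and under them this expectation is $2^{\rank A}|\wedge^2A|$ \cite[Theorem 1.10]{FKSW}.

\begin{lemma}[{Wood \cite[Theorem 8.3]{W0}, \cite[Theorem 3.1]{W1}}]\label{lem:wood}
Let $X_n,X$ be random finitely generated abelian groups and let $q\ge1$. Suppose $\E|\Sur(X_n,A)|\to\E|\Sur(X,A)|\le|\wedge^2A|$ for all finite $A$ with $qA=0$. Then $X_n/qX_n$ converges in distribution to $X/qX$.
\end{lemma}

If $p^{l-1}P=0$, then $X\otimes\Z_p\simeq P$ if and only if $X/p^lX\simeq P$. So it is always enough to prove convergence modulo every $p^l$. The case $\epsilon=1$ of the next lemma is due to M\'esz\'aros \cite{Mes}.

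\begin{lemma}\label{lem:parity}
Suppose the $2$-rank of $X_n$ is always congruent to $\epsilon$ modulo $2$, and $\E|\Sur(X_n,A)|\to2^{\rank A}|\wedge^2A|$ for all finite abelian $2$-groups $A$. Then $X_n\otimes\Z_2$ converges to $\mu_2^\epsilon$.
\end{lemma}
\begin{proof}
Let $X$ have law $\mu_2^\epsilon$, and reduce all groups modulo $2^l$. Let $X_n'$ and $X'$ be the quotients by a uniformly random element. This divides the $A$-moment by $|A|\ge2^{\rank A}$, so $X_n'$ converges to $X'$ by Lemma~\ref{lem:wood}. If $P$ has rank $s\equiv\epsilon$, then by parity $X_n'\simeq P$ forces $X_n$ to have rank $s$. So on the finitely many groups of rank $s$, the law of $X_n'$ is a fixed linear function of the law of $X_n$. The same function takes the law of $X$ to that of $X'$. Ordering groups by size makes it triangular with diagonal entries $1/|P|$, so it is invertible.
\end{proof}

\begin{proposition}\label{prop:general}
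Suppose $(D,h)$ is $p$-stable, and either $\bar C$ has no $p$-torsion or $p\nmid n_1\cdots n_k$. Then $C_p\simeq\bar C_p\oplus K_p$. If $p=2$ and $h\equiv\bar Mu\pmod2$ for some $u\in\Z^k$, then
\begin{equation}\label{eq:parity}
\rank K_2\equiv\epsilon:=\dim(\bar C/2\bar C)+\sum_in_i(1+u_ih_i)\pmod 2,
\end{equation}
and $K_2$ converges to $\mu_2^\epsilon$ along $n$ of fixed parity. In all other cases $K_p$ converges to $\mu_p$. Finitely many such odd primes are asymptotically independent.
\end{proposition}
\begin{proof}
Under the first hypothesis $\bar C_p$ is free. Under the second, $\Z_p^V$ is the direct sum of the vectors constant on classes and the vectors with zero class sums, and $M$ preserves both. Either way $C_p\to\bar C_p$ splits.

Let $|A|$ be divisible only by primes satisfying the hypotheses. By the splitting, exactly $|\Hom(\bar C,A)|\,|\Sur(K,A)|$ null vectors map $K$ onto $A$. These are the null vectors whose hull has $\sum_iA_i=A$. The only such pattern has all $A_i=A$, and we may take $c=f=0$. By Proposition~\ref{prop:count}, their conditional expected number tends to the number of $(\beta,\theta)$ satisfying \eqref{eq:skew} and
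\begin{equation}\label{eq:stableQ}
h_i\beta_i(\alpha,\alpha)+(\bar M\theta)_i(\alpha)=0\qquad\text{for all }i,\alpha.
\end{equation}

We claim that the $\beta_i$ all equal one form $\beta$ with $\beta^T=-\beta$. If $D$ is not bipartite this follows from \eqref{eq:skew}. If it is, the forms $\beta_i+\beta_i^T$ agree up to sign, and polarizing \eqref{eq:stableQ} shows that every $h_i$ kills them. They vanish by Fact~\ref{fact:stable}, which proves the claim.

For such $\beta$, the function $\ell(\alpha)=\beta(\alpha,\alpha)$ is a character with $2\ell=0$. Each such character arises from exactly $|\wedge^2A|$ forms: one is pulled back from $A/\ker\ell$, and any two differ by an alternating form. Given $\beta$, equation \eqref{eq:stableQ} has either $0$ or $|\Hom(\bar C,A)|$ solutions $\theta$. Therefore
\[
\E\big[|\Sur(K,A)|\ \big|\ \CE_n\big]\to|\wedge^2A|\cdot\#\{\ell\in\widehat A:\ 2\ell=0,\ (h_i\ell)_i\in\bar M\widehat A^k\}.
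\]
For odd $|A|$ the last factor is $1$, and Lemma~\ref{lem:wood} gives the statements about odd primes.

Let $p=2$ and let $A$ be a $2$-group. Suppose first that $h$ is not in the image of $\bar M$ modulo $2$. If all $n_i$ were odd, then $\bar M$ would be symmetric modulo $2$ with diagonal $h$. This is impossible, because the diagonal of a symmetric matrix over $\F_2$ lies in its image. So $\bar C$ has no $2$-torsion. Then $\Z_2^k/\bar M\Z_2^k$ is free, and there is $z\in\Z_2^k$ with $z^T\bar M=0$ and $z^Th$ odd. Applying $z^T$ forces $\ell=0$, and Lemma~\ref{lem:wood} applies again.

Suppose finally that $h\equiv\bar Mu$. Then $\theta=(u_i\ell)_i$ works for every $\ell$, so the factor is $2^{\rank A}$. Regard $u$ as a vector on $V$ that is constant on classes. Over $\F_2$ we have $x^TMx=x^TMu$ for all $x$. Decomposing the form $M$ into a zero form, unit lines and alternating planes shows that $\rank M\equiv u^TMu\equiv\sum_in_iu_ih_i$. Since $\rank K_2=|V|-\rank M-\dim(\bar C/2\bar C)$, this gives \eqref{eq:parity}. Lemma~\ref{lem:parity} finishes the proof.
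\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:lifts}]
For (1), recall that $\Gamma(G)$ surjects onto $J(D)$. Suppose next that $t_p(X)\ge|X|>0$. On each tree counted by $t_p(X)$, choose a nonzero vector modulo $p$ killed by the corresponding submatrix of $L$, and extend it by zero. The images of these vectors under $L$ are supported on $X$ and have sum zero, so they lie in a space of dimension $|X|-1$. Some nontrivial combination is therefore a nonzero null vector vanishing on $X$. It is not constant, so $\Gamma(G)_p\ne0$.

For (2), apply Proposition~\ref{prop:general} with $h=(d_i)$. Then $C\simeq\Z\oplus\Gamma(G_n)$ and $\bar C\simeq\Z\oplus J(D)$. We only need that, for $p=2$, the vector $h$ is in the image of $\bar M$ modulo $2$ exactly when $\sum_im_id_i$ is even. If $|J(D)|$ is odd, this holds because the image has dimension $k-1$ and is orthogonal to $(m_i)$. If all $n_i$ are odd, both conditions hold: the first was noted above, and the second is the handshake lemma.

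The first statement of the corollary follows from the theorem and $\mu_p(0)>0$. For lifts, $G_0$ is itself a $D$-graph and $J(D)=\Gamma(G_0)$. Finally, let $\tau(G_0)$ be odd. Here $\sum_im_id_i$ is even. Equation \eqref{eq:parity} gives $\epsilon=1$ for even $n$. It gives $\epsilon=0$ for odd $n$, because $K=0$ when $n=1$.
\end{proof}

\section{Proof of Theorem~\ref{thm:bireg}}\label{sec:bireg}

Here $D=\left(\begin{smallmatrix}0&a\\ b&0\end{smallmatrix}\right)$, and $B$ denotes the $n_1\times n_2$ biadjacency matrix. The Laplacian is unstable when $p\mid a$. For the first part we get around this by changing $h$.

\begin{proof}[Proof of Theorem~\ref{thm:bireg}(1)]
Take $h=(1,ab)$. Then $t_p(V_2)=0$. Also $t_p(V_1)<n_1$, because $n_2<n_1$ or $p\nmid ab$. So $(D,h)$ is $p$-stable. We have $\bar C\simeq\Z$, and modulo $2$ the image of $\bar M$ is spanned by $(1,b)$. It contains $h$ exactly when $b(a-1)$ is even, and then \eqref{eq:parity} with $u=(1,0)$ gives $\epsilon\equiv n_2+1$. By Proposition~\ref{prop:general}, $K_p$ has the limit claimed for $a\Gamma_p$. In particular it is finite with high probability.

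Let $\T=\mathbb Q_p/\Z_p$. The duals of $\Gamma_p$ and $K_p$ are
\begin{align*}
\Gamma^\vee&=\{(x,y)\in\T^{V_1}\times\T^{V_2}:\ ax=By,\ by=B^Tx\}/\text{constants},\\
K^\vee&=\{y\in\T^{V_2}:\ B^TBy=aby\}/\text{constants}.
\end{align*}
Consider the map $\Gamma^\vee\to K^\vee$ given by $(x,y)\mapsto y$. If $p\nmid a$ it is an isomorphism and we are done, so let $p\mid a$.

If $y\in\F_p^{V_2}$ and $By=0$, then $(0,y)$ is a null vector of $M$. By Proposition~\ref{prop:count}, with high probability the hull of every null vector over $\F_p$ is a pattern. Then $A_2=A_1=0$, so $y$ is constant. Assume this event, and write $\T[a]$ for the $a$-torsion. The map $B$ on $\T[a]^{V_2}/\text{constants}$ is injective, since it is injective on $p$-torsion. By duality, $B^T$ maps $\T[a]^{V_1}$ onto the vectors of sum zero in $\T[a]^{V_2}$. Its kernel is isomorphic to $(\Z_p/a\Z_p)^{n_1-n_2+1}$.

Given $y$ representing an element of $K^\vee$, choose $x$ with $ax=By$. Then $by-B^Tx$ is killed by $a$, and its sum is $b\sum y-a\sum x=0$. So we can correct $x$ by an element of $\T[a]^{V_1}$ to obtain a preimage of $y$. Thus $\Gamma^\vee\to K^\vee$ is onto. Its kernel is $\{(x,0):ax=0,\ B^Tx=0\}$, which is killed by $a$. Conversely, an element of $\Gamma^\vee$ killed by $a$ has a representative with $ax=ay=0$. Then $By=0$, so $y$ is constant. Hence
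\[
\Gamma^\vee[a]\simeq(\Z_p/a\Z_p)^{n_1-n_2+1},\qquad a\Gamma^\vee\simeq K^\vee.
\]
Dualizing gives the result.
\end{proof}

For the second part we compare $\Gamma_p$ with $\cok R(Y)$ for a large Haar matrix $Y$.

\begin{lemma}\label{lem:schur}
Let $Y$ be a Haar $N\times N$ matrix. Conditioned on $Y$ having corank $r$ modulo $p$, the group $\cok R(Y)$ is distributed as $\cok R(pY')$, where $Y'$ is a Haar $r\times r$ matrix.
\end{lemma}
\begin{proof}
The condition on $(\phi_i,S_i)$ says that $x^TS_ix-\phi_i^Tx\in2\Z_p$ for all $x$, so its law is invariant under change of basis. We may therefore condition on $Y\equiv\diag(0_r,I_{N-r})\pmod p$. Let $E$ be the principal submatrix of $R(Y)$ on the last $N-r$ coordinates of both large blocks. It is invertible over $\Z_p$ and its two diagonal blocks are divisible by $d$, so the same is true of $E^{-1}$. In particular the diagonal of $E^{-1}$ lies in $2\Z_p$.

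The entries joining $E$ to the other $2r+1$ coordinates are divisible by $p$, and those not coming from $Y$ are divisible by $d$. So passing to the Schur complement of $E$ changes the corner by a multiple of $2d^2$. It changes the remaining parts of $d\phi_i$ and $dS_i$ by multiples of $pd$, and the remaining part of $Y$ by a multiple of $p$. These changes are independent of the entries being changed, and preserve their law by translation invariance.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bireg}(2)]
As $N\to\infty$, the corank of $Y$ modulo $p$ converges to the variable $r$ in the theorem, and it equals $s$ with probability $O(p^{-s^2})$ uniformly in $N$ (see \cite{FG}). The group $\cok R(pY')$ is almost surely finite. By Lemma~\ref{lem:schur}, it suffices to show that $\Gamma_p$ and $\cok R(Y)$ have the same limit modulo each $p^l$.

\emph{Null vectors of the graph.} We are in case (R). Let $A$ be a $p$-group, let $A_1,A_2\le A$, and put $A_0=A_1\cap A_2$. The cosets $c_i+A_i$ form a pattern exactly when $z=c_1-c_2$ satisfies
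\begin{equation}\label{eq:adm}
dA_1\subseteq A_2,\qquad dA_2\subseteq A_1,\qquad dz\in A_0.
\end{equation}
In Proposition~\ref{prop:count} we have $f=(dz,-dz)$. Put $\beta=\beta_1$, and let $\omega$ be the character $\theta_1-\theta_2$ of $A_0$. Each $\omega$ arises from $|A_1||A_2|/|A_0|$ choices of $\theta$. Equation \eqref{eq:Q} becomes
\begin{equation}\label{eq:crit}
\omega(d\alpha)+\beta(\alpha,d\alpha+dz)=0\quad(\alpha\in A_1),\qquad\omega(d\alpha')+\beta(d\alpha'-dz,\alpha')=0\quad(\alpha'\in A_2).
\end{equation}
Taking $\alpha=dz$ and $\alpha'=-dz$ and subtracting gives
\begin{equation}\label{eq:2d}
2d\,\omega(dz)=0.
\end{equation}
Each pair of cosets has $|A_1||A_2|$ representatives $(c_1,c_2)$. So, conditioned on $\CE_n$, the expected number of null vectors whose hull has subgroups $A_1,A_2$ tends to $|A|\,F(A_1,A_2)$, where
\[
F(A_1,A_2)=\frac1{|A_0|}\sum_{z\in A:\ \eqref{eq:adm}}\ \sum_{(\omega,\beta):\ \eqref{eq:crit}}e\big(n\,\omega(dz)\big).
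\]
By \eqref{eq:2d} this depends on $n$ only modulo $2d$.

\emph{Null vectors of $R(Y)$.} Count the $(z,x,y)\in A\times A^N\times A^N$ killed by $R(Y)$ for which the entries of $x$ generate $A_1$ and those of $y$ generate $A_2$. We claim the expected count tends to $F(A_1,A_2)$. For each $z$ there are $(1-o(1))|A_1|^N|A_2|^N$ candidates.

Given a candidate, choose $O(1)$ coordinates of $x$ and of $y$ that generate, and use the randomness in their columns and in the first column. All but $O(1)$ entries of $R(Y)(z,x,y)$ are then conditionally independent and uniform on cosets. The subgroup is $A_2+dA_1+\langle dz\rangle$ in one block and $A_1+dA_2+\langle dz\rangle$ in the other. So $z$ contributes $o(1)$ unless \eqref{eq:adm} holds.

If \eqref{eq:adm} holds, then $R(Y)(z,x,y)\in A_0\times A_2^N\times A_1^N$, and we expand the probability that it vanishes in the characters $(\omega,\xi,\zeta)$ of this group. Parametrize the diagonals of $S_1$ and $S_2$ as $\phi_1$ and $-\phi_2$ plus twice independent Haar vectors. A character has expectation $e(n\,\omega(dz))$ if the coefficient of every Haar parameter vanishes, and expectation $0$ otherwise.

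The entries of $Y$ require $\xi_s(y_{s'})+\zeta_{s'}(x_s)=0$ for all $s,s'$. Since $x$ and $y$ generate, this says that $\xi_s=\beta(x_s,\cdot)$ and $\zeta_s=-\beta(\cdot,y_s)$ for a unique bilinear $\beta$ on $A_1\times A_2$. The entries of $\phi_1,\phi_2$ then require the two quadratic functions in \eqref{eq:crit} to vanish at the $x_s$ and $y_s$. The remaining parameters of $S_1,S_2$ require their polarizations to vanish at all pairs of these generators, equal or not. Together these conditions are equivalent to \eqref{eq:crit}. The parameter $t$ requires \eqref{eq:2d}, which already follows. This proves the claim.

\emph{From counts to distributions.} Let $X$ denote $\Gamma_p$, conditioned on $\CE_n$, or $\cok R(Y)$. Put $r=\dim\ker(B\bmod p)-1$ in the first model and $r=\dim\ker(Y\bmod p)$ in the second. In both, $X$ has rank $2r+1$. Apply the two counts to the group $A\oplus\F_p^j$, and sum over all $A_1\subseteq A$ and all $A_2$. For the graph we count null vectors modulo constants. In both models the quantity counted is $|\Hom(X,A)|\,p^{j(r+1)}$. So the limits
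\[
M_j=\lim\E\big[|\Hom(X,A)|\,p^{jr}\big],\qquad j\ge0,
\]
exist and agree. The matrix model shows that $M_j=O(\sum_s|A|^{2s+1}p^{js-s^2})\le p^{j^2/4+O(j+1)}$.

In either model, take a subsequence along which $\E[|\Hom(X,A)|\mathbf 1_{r=s}]$ converges for every $s$, to $\lambda(s)$ say. Since the next moment is bounded, $\sum_s\lambda(s)p^{js}=M_j$. By Euler's product formula, the entire function
\[
g_s(u)=\prod_{i\ge0,\ i\ne s}(1-u/p^i)=\sum_jg_{s,j}u^j
\]
has coefficients $g_{s,j}=O(p^{-j(j-1)/2})$. Thus $\sum_j|g_{s,j}|M_j<\infty$, and exchanging sums gives
\[
\lambda(s)\,g_s(p^s)=\sum_jg_{s,j}M_j.
\]
As $g_s(p^s)\ne0$, this determines $\lambda(s)$. Hence $\E[|\Hom(X,A)|\mathbf 1_{r=s}]$ has the same limit in both models, for all $A$ and $s$. By induction on $|A|$ the same is true with $\Sur$ in place of $\Hom$. There are finitely many groups of rank $2s+1$ killed by $p^l$, and on them the matrix $|\Sur(P,A)|$ is triangular and invertible. So $\P(X/p^lX\simeq P)$ has the same limit in both models for every $P$.
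\end{proof}

\begin{thebibliography}{99}
\bibitem{A} K. Aomoto, \emph{Point spectrum on a quasi homogeneous tree}, Pacific J. Math. 147 (1991).
\bibitem{BS} \'A. Backhausz and B. Szegedy, \emph{On large-girth regular graphs and random processes on trees}, Random Structures Algorithms 53 (2018).
\bibitem{BGM} J. Banks, J. Garza-Vargas and S. Mukherjee, \emph{Point spectrum of periodic operators on universal covering trees}, arXiv:2008.03318.
\bibitem{BDK} A. Bhargava, J. DePascale and J. Koenig, \emph{The rank of the sandpile group of random directed bipartite graphs}, arXiv:2106.06352.
\bibitem{Bol} B. Bollob\'as, \emph{A probabilistic proof of an asymptotic formula for the number of labelled regular graphs}, European J. Combin. 1 (1980).
\bibitem{Bow} L. Bowen, \emph{The ergodic theory of free group actions: entropy and the $f$-invariant}, Groups Geom. Dyn. 4 (2010).
\bibitem{CKLPW} J. Clancy, N. Kaplan, T. Leake, S. Payne and M. M. Wood, \emph{On a Cohen-Lenstra heuristic for Jacobians of random graphs}, J. Algebraic Combin. 42 (2015).
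\bibitem{F} J. Friedman, \emph{Sheaves on graphs, their homological invariants, and a proof of the Hanna Neumann conjecture}, Mem. Amer. Math. Soc. 233 (2015).
\bibitem{FG} J. Fulman and L. Goldstein, \emph{Stein's method and the rank distribution of random matrices over finite fields}, Ann. Probab. 43 (2015).
\bibitem{FKSW} J. Fulman, N. Kaplan, D. Singhal and S. O. Warnaar, \emph{Sandpile groups of random bipartite graphs and families of distributions with the same moments}, arXiv:2607.08607.
\bibitem{H} J. Huang, \emph{Invertibility of adjacency matrices for random $d$-regular graphs}, Duke Math. J. 170 (2021).
\bibitem{K} S. Koplewitz, \emph{Sandpile groups of random bipartite graphs}, arXiv:1705.07519.
\bibitem{Mes} A. M\'esz\'aros, \emph{The distribution of sandpile groups of random regular graphs}, Trans. Amer. Math. Soc. 373 (2020).
\bibitem{Ran} H. Randriambololona, \emph{Harder-Narasimhan theory for linear codes}, arXiv:1609.00738.
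\bibitem{Ri} W. Richter, \emph{Multi-dimensional local limit theorems for large deviations}, Theory Probab. Appl. 3 (1958).
\bibitem{S1} D. Singhal, \emph{Distribution of sandpile groups of random directed bipartite graphs}, arXiv:2606.10214.
\bibitem{S2} D. Singhal, \emph{Distribution of sandpile groups of random bipartite graphs}, arXiv:2607.10056.
\bibitem{W0} M. M. Wood, \emph{The distribution of sandpile groups of random graphs}, J. Amer. Math. Soc. 30 (2017).
\bibitem{W1} M. M. Wood, \emph{Random integral matrices and the Cohen-Lenstra heuristics}, Amer. J. Math. 141 (2019).
\bibitem{Wor} N. Wormald, \emph{Models of random regular graphs}, Surveys in Combinatorics, 1999, Cambridge Univ. Press.
\end{thebibliography}

\end{document}
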